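# 3 CSPs Are Not Approximable Beyond Differential Factor $1/((q-1)^3+1)$, Unless Sat Is in Randomized Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Culus and Toulouse reduce $k$CSP-$q$ to $k$CSP-$p$, for fixed $p\ge k$, with an expansion of order $q^{-k}$ on the differential ratio. Assume that Sat has no randomized quasi-polynomial time algorithm. We prove that weighted 3CSP-$q$ is then not approximable within any differential factor above $1/((q-1)^3+1)$. Its best factor is therefore $\Theta(q^{-3})$, and for $k=3$ no reduction improves the order of their expansion. Earlier hardness bounds stop at $q^{-2+o(1)}$. Under the same assumption, for $q$ prime and $k\ge3$ odd, the exact differential threshold of weighted linear equations modulo $q$ in exactly $k$ variables is $1/((q-1)^k+1)$. The proof uses alternating forms to turn a formula with at most one solution into a tensor that is close either to zero or to a hidden rank-one tensor.

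**Keywords:** Differential approximation · Constraint satisfaction · Hardness of approximation · Alternating forms

## 1 Introduction

### 1.1 Constraint Satisfaction and Balanced Constraints

An instance $I$ of $k$CSP-$q$ has variables ranging over $\mathbb Z_q$. Its objective $v(I,x)$ is a positively weighted sum of rational-valued constraints, each involving at most $k$ variables. We always maximize, and $k,q$ are constants.

A constraint is *balanced* if it involves exactly $k$ distinct variables and averaging it over any one of them gives a constant function. We write $k$Bal-$q$ for the restriction of $k$CSP-$q$ to such constraints. It contains E$k$Lin-$q$, whose constraints are equations $\alpha_1x_{j_1}+\dots+\alpha_kx_{j_k}\equiv\alpha_0 \pmod q$ in distinct variables with $\alpha_1,\dots,\alpha_k$ invertible.

### 1.2 Known Bounds on Their Differential Approximability

Let $\mathrm{opt}(I)$ and $\mathrm{wor}(I)$ be the largest and smallest solution values. A solution $x$ is *$\rho$-approximate* if
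$$v(I,x)\ge\rho\,\mathrm{opt}(I)+(1-\rho)\,\mathrm{wor}(I).$$
A problem is *approximable within $\rho$* if such solutions can be found in polynomial time. A D-reduction from $\Pi$ to $\Pi'$ with *expansion* $\gamma$ turns any $\rho$-approximation algorithm for $\Pi'$ into a $\gamma\rho$-approximation algorithm for $\Pi$.

Culus and Toulouse [5, Corollaries 1 and 2] prove two results that we use:

- For $q>p\ge k\ge 2$, $k$CSP-$q$ D-reduces to $k$CSP-$p$ with expansion $1/(q-p+k/2)^k$.
- 2CSP-$q$ is approximable within $(2-\pi/2)/(q-1)^2$.

They later showed that their combinatorial designs are optimal when $p=k$ [6], and studied the differential ratio of the average solution value [7]. Optimality of the designs does not limit other reductions or algorithms.

Limits on all algorithms can be inherited from the standard ratio $v/\mathrm{opt}$, which is at least the differential ratio when constraints are nonnegative. Håstad's theorem [12] excludes factors above $1/q$ for E3Lin-$q$, unless P = NP. For 3CSP-$q$, hardness at $q^{-2+o(1)}$ was proved under the Unique Games Conjecture in [14], and under P ≠ NP by Minzer and Zheng [15]. This route cannot give a better exponent, since the standard ratio $\Omega(\log q/q^2)$ is achievable [14].

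### 1.3 Outline

Our hardness results use the following assumption. They also apply to bounded-error randomized algorithms.

**(A)** *Sat has no bounded-error randomized algorithm with running time $2^{(\log n)^{O(1)}}$.*

The value to aim for comes from an elementary observation, which extends Proposition 1 of [5].

**Proposition 1.** *Let $k\ge3$ be odd, $q\ge2$, and $\rho=1/((q-1)^k+1)$. Then $k$Bal-$q$ is approximable within $\rho$, and $k$CSP-$q$ D-reduces to $(k-1)$CSP-$q$ with expansion $\rho$.*

*Proof.* Given $x$, draw the $\tilde x_j$ independently and uniformly from $\mathbb Z_q\setminus\{x_j\}$. Put
$$G(x)=\rho\,v(I,x)+(1-\rho)\,\mathbb E\,v(I,\tilde x).$$
A mean-zero function $f$ of one variable satisfies $\mathbb Ef(\tilde x_j)=-f(x_j)/(q-1)$. Products of $k$ such functions in distinct variables therefore cancel in $G$. So $G$ is an objective of $(k-1)$CSP-$q$, and it is constant if $I$ is balanced.

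Moreover, $\max G\ge\rho\,\mathrm{opt}(I)+(1-\rho)\,\mathrm{wor}(I)$ and $\min G\ge\mathrm{wor}(I)$. From any $x$, conditional expectations give a solution of value at least $G(x)$. Both claims follow. □

Section 2 shows how a suitable tensor hides a solution in a CSP instance (Theorem 2). Section 3 constructs this tensor (Theorem 1). We deduce the following.

**Corollary 1.** *Assume (A). Let $k\ge3$ be odd and $q\ge2$. The best differential factor for $k$Bal-$q$ is exactly $1/((q-1)^k+1)$. For prime $q$, the same holds for E$k$Lin-$q$.*

**Corollary 2.** *Assume (A). For $q\ge3$, the supremum $\rho_q$ of the differential factors achievable for 3CSP-$q$ satisfies*
$$\frac1{84\,(q-3/2)^3}\le\rho_q\le\frac1{(q-1)^3+1}.$$
*For fixed $p\ge2$, every D-reduction from 3CSP-$q$ to 3CSP-$p$ has expansion $O(q^{-3})$.*

The hardness bounds are the contribution of this paper. Section 4 gives their analogue for the shift-invariant constraints considered in [5].

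The closest earlier work in spirit is Feige's use of random instances [8] and Khot's quasi-random PCP [13], which has subexponential size. We borrow several tools:

- the tensor consistency test [1] and self-correction along lines [2];
- the Fourier analysis of linear tests [12] and their direct sums [4];
- hiding a few questions among many [9];
- dependent random choice [10] and decoding one dimension at a time [16].

The use of a code with expanding three-term checks is suggested by work on Cayley high-dimensional expanders, notably [11]. Our code is the classical Grassmann code.

## 2 Hiding a Solution in a CSP Instance

### 2.1 Null and Spiked Tensors

Let $C$ be a finite field of characteristic 2, and let $\psi(c)=(-1)^{\mathrm{Tr}(c)}$, where the trace is taken to $\mathbb F_2$.

**Definition 1.** A *$k$-tensor over $C$* consists of a finite probability space $(\Omega,\mu)$, a measure-preserving action of $C^*$ on $\Omega$, and a $k$-linear form $T$ on $\mathbb R^\Omega$ with rational coefficients. Its *weight* is the sum of the absolute values of these coefficients.

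- It is *$\varepsilon$-null* if $|T(f_1,\dots,f_k)|\le\varepsilon$ for all $f_i:\Omega\to[-1,1]$.
- It is *$\varepsilon$-spiked* if there is a map $\sigma:\Omega\to C$ with $\sigma(cz)=c\,\sigma(z)$ such that, for all $f_i:\Omega\to[-1,1]$,
$$\Big|T(f_1,\dots,f_k)-\prod_{i=1}^k\mathbb E_{z\sim\mu}\big[f_i(z)\psi(\sigma(z))\big]\Big|\le\varepsilon .$$

**Theorem 1.** *Fix $k\ge3$, $C$ and $\varepsilon>0$. There are a constant $B$ and a deterministic quasi-polynomial time algorithm that maps each formula to a $k$-tensor over $C$ of weight at most $B$. The tensor is $\varepsilon$-null if the formula is unsatisfiable, and $\varepsilon$-spiked if it has exactly one satisfying assignment.*

### 2.2 From Tensors to Instances

Let $H(t)=\sum_{b\in\mathbb Z_q^k}H_b\,t_{b_1}\cdots t_{b_k}$ have rational coefficients, and let $u$ be the uniform distribution on $\mathbb Z_q$. Denote by $H^+$ and $-H^-$ the maximum and minimum of $H(p-u)$ over all distributions $p$ on $\mathbb Z_q$.

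**Theorem 2.** *Assume (A), $k\ge3$ and $H^+>0$. Then $k$Bal-$q$ is not approximable within any $\rho>H^-/(H^++H^-)$. If $H_b$ is invariant under $b\mapsto b+(1,\dots,1)$, this holds even when all constraints have the same invariance.*

*Proof.* By Valiant and Vazirani [17], Sat has a randomized polynomial time reduction to distinguishing unsatisfiable formulas from uniquely satisfiable ones. It suffices to solve this promise problem. We apply Theorem 1 to the input formula, with $C$ and $\varepsilon$ chosen below.

Choose $\Phi:C\to\mathbb Z_q$ with fibre sizes differing by at most one, and expand
$$\mathbf 1[\Phi(s)=a]=\sum_{c\in C}\gamma_c(a)\psi(cs).$$
The coefficients are rational and bounded by 1. They satisfy $|\gamma_0(a)-1/q|\le1/|C|$, and $\sum_a\gamma_c(a)=0$ for $c\ne0$.

Introduce variables $x_{z,l}$ for $z\in\Omega$ and $1\le l\le D$. For $b\in\mathbb Z_q$, set
$$f_b(z)=\frac1D\sum_{l=1}^D\sum_{c\in C^*}\gamma_c(x_{c^{-1}z,\,l}-b).$$
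Expand $\sum_bH_b\,T(f_{b_1},\dots,f_{b_k})$ and delete the terms in which an index $l$ is repeated. What remains is a rational combination of functions
$$\sum_bH_b\prod_{i=1}^k\gamma_{c_i}(x_i-b_i)$$
of $k$ distinct variables. These functions are balanced, and they inherit shift invariance from $H$. Absorbing signs into the constraints gives an instance $I$. The deletion changes each value by $O_H(B|C|^k/D)$.

In the spiked case, put $x^*_{z,l}=\Phi(\sigma(z))$. Let $p(x)$ be the distribution of $x_{z,l}-x^*_{z,l}$ for $z\sim\mu$ and uniform $l$. By invariance of $\mu$,
$$\mathbb E[f_b\,\psi(\sigma)]=\mathbb E_{z,l}\sum_{c\ne0}\gamma_c(x_{z,l}-b)\psi(c\,\sigma(z)),$$
which is within $1/|C|$ of $p_b(x)-1/q$. Also $|f_b|\le|C|$.

Given $\eta>0$, choose $C$ large, then $\varepsilon$ small, then $D$ large. For every $x$ we obtain
$$|v(I,x)|\le\eta\ \ \text{(null case)},\qquad |v(I,x)-H(p(x)-u)|\le\eta\ \ \text{(spiked case)}.$$
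Every distribution with denominator $D$ occurs as $p(x)$. So in the spiked case $\mathrm{opt}(I)\ge H^+-2\eta$ and $\mathrm{wor}(I)\ge-H^--\eta$.

A $\rho$-approximate solution then has value at least $\rho H^+-(1-\rho)H^--2\eta$. For small $\eta$ this exceeds $\eta$, which distinguishes the two cases. □

## 3 A Construction of Null and Spiked Tensors

We now prove Theorem 1. For a formula of size $n$, take a sufficiently large $h=\Theta(\log n)$ divisible by $\log_2|C|$. Put
$$Q=2^h,\quad F=\mathbb F_Q\supseteq C,\quad \chi(s)=(-1)^{\mathrm{Tr}(s)},\quad d=3h,\quad V=(F^3)^d,\quad Z=V^d.$$
A quantity is *noticeable* if it is at least $h^{-O(1)}$, and *negligible* if its absolute value is $2^{-\Omega(h)}$. All estimates are uniform in the functions involved. We use freely that a nonzero polynomial of degree $m$ vanishes at a uniform point with probability at most $m/Q$.

Elements of $Z$ are called *points*. For $c\in F$, the point $c*z$ is $z$ with its first vector multiplied by $c$. Let $\mathcal A_j$ be the space of alternating $j$-linear forms on $V$. For $W\in\mathcal A_d$ and a list $g$ of points, put
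$$W(g)=\sum_iW(g_i),\qquad\chi_W(g)=\chi(W(g)).$$

We also need tuples of forms. For $\varphi\in\mathcal A_j^N$ and $a,a^1,\dots,a^j\in V^N$, define
$$\chi_\varphi(a^1,\dots,a^j)=\chi\Big(\sum_i\varphi_i(a^1_i,\dots,a^j_i)\Big),\qquad \varphi[a]=(\varphi_i(a_i,\cdot))_i\in\mathcal A_{j-1}^N.$$
Inner products of functions are expectations. Two standard facts will be used.

**Property 1.** *For $1\le j\le d$ and distinct $\varphi,\varphi'\in\mathcal A_j^N$, we have $|\langle\chi_\varphi,\chi_{\varphi'}\rangle|\le d/Q$. If $|f|\le1$ and $\tau>0$ is constant, the correlations $\langle f,\chi_\varphi\rangle$ of absolute value at least $\tau$ have squares summing to at most 2. In particular, there are at most $2/\tau^2$ of them.*

*Proof.* For a nonzero multilinear form, the mean of $\chi$ is the probability that fixing all arguments but one gives the zero form. This is at most $d/Q$. Hence any family of at most $Q/d$ functions $\chi_\varphi$ has a Gram matrix of norm at most 2. As $\lfloor Q/d\rfloor>2/\tau^2$, the claims follow. □

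**Property 2.** *Let $f$ be a symmetric function of $m$ i.i.d. variables, with values in a Euclidean space. Its conditional expectation given $r$ of the variables has variance at most $(r/m)\mathrm{Var}(f)$.*

*Proof.* In the Hoeffding decomposition, conditioning keeps a fraction $\binom rs/\binom ms\le r/m$ of the variance of order $s\ge1$. □

### 3.1 Encoding an Assignment by an Alternating Form

**Lemma 1.** *One can sample a list $g$ of $2^J=O(h^2)$ points and a rational weight $\kappa$ with $|\kappa|\le4|C|$, from an explicit sample space of size $2^{h^{O(1)}}$, so that:*

1. *each point of $g$ is uniform in $Z$, and the law of $g$ is invariant under applying $c*$ to all its points, for $c\in C^*$;*
2. *the number $\mathrm{acc}(W)=\mathbb E[\kappa\chi_W(g)]$ equals 1 on a set of forms in bijection with the satisfying assignments, and lies in $[0,4/5]$ for all other $W\in\mathcal A_d$.*

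*Proof.* With one variable per gate, rewrite the formula as a system over $\mathbb F_2$ with the same number of solutions:
$$\sum_{S,S'}M_{S,S',S''}\,w_Sw_{S'}=b_{S''}.$$
All indices range over $\{0,1\}^h$, and unused variables are forced to zero. We include the equation $w_{\mathbf0}w_{\mathbf0}=1$, and take $w_{\mathbf1}w_{\mathbf1}=0$ as equation number $\mathbf0$. Set
$$M(X,X',Y)=\sum M_{S,S',S''}X^{\mathbf1-S}X'^{\,\mathbf1-S'}Y^{S''},\qquad b(Y)=\sum b_{S''}Y^{S''}.$$
Thus $M(X,X',0)=1$.

Let $e_{l,0},e_{l,1},e_{l,2}$ be the basis of the $l$th block $F^3$ of $V$. Associate with $W$ the polynomial in $d$ variables
$$P(X,X',Y)=\sum_{t\in\{0,1,2\}^d}W(e_{1,t_1},\dots,e_{d,t_d})\,(X,X',Y)^t.$$
Let $U=\sum u_{S,S'}X^SX'^{S'}$ be the multilinear part of $P(X,X',0)$. Let $\Gamma(Y)$ be the coefficient of $X^{\mathbf1}X'^{\mathbf1}$ in $P$.

Any value of $P$, $U$ or $\Gamma$ is the value of $W$ at a known point. Indeed, take the $l$th vector in block $l$, of the form $(1,\xi,\xi^2)$, $(1,\xi,0)$ or $(0,1,0)$. Consider five conditions:

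- (a) multiplying block $l$ of every argument by $s_l$, for all $l$, multiplies $W$ by $s_1\cdots s_d$;
- (b) $P=MU$;
- (c) $\Gamma=b$;
- (d) $U(\xi)^2=U(\xi^2)$ for all $\xi\in F^{2h}$, with squares taken coordinatewise;
- (e) $u_{S,S'}=u_{S,\mathbf0}\,u_{S',\mathbf0}$ for all $S,S'$.

Condition (a) says that $W$ vanishes on tuples of basis vectors that miss a block, so $P$ determines $W$. Condition (d) says that all $u_{S,S'}$ lie in $\mathbb F_2$. If all five hold, then $w_S=u_{S,\mathbf0}$ solves the system and determines $W$. Conversely, a solution $w$ gives such a form through $u=w\otimes w$ and $P=MU$.

*Testing (a)–(d).* Each is an identity $G\equiv0$ of degree at most $2d$. For uniform $\xi$ and uniform $c\in F$,
$$\mathbb E\chi(cG(\xi))=\Pr[G(\xi)=0].$$
This is 1 if the identity holds and at most $2d/Q$ otherwise. For (a)–(c), $\chi(cG(\xi))$ is a known sign times $\chi_W$ of at most two points. The same is true of (d) after replacing $c$ by $c^2$, because $\chi(c^2U(\xi)^2)=\chi(cU(\xi))$.

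*Testing (e).* For uniform $c,c'\in F$ and $\xi,\xi'\in F^h$, put
$$\beta=\mathrm{Tr}(cU(\xi,0)),\quad\beta'=\mathrm{Tr}(c'U(\xi',0)),\quad\beta''=\mathrm{Tr}\Big(\sum_{l=0}^{h-1}c\,c'^{\,2^l}U(\xi,\xi'^{\,2^l})\Big).$$
Under (d), $\beta''+\beta\beta'$ is the bilinear form with matrix $(u_{S,S'}+u_{S,\mathbf0}u_{S',\mathbf0})$, evaluated at $(\mathrm{Tr}(c\xi^S))_S$ and $(\mathrm{Tr}(c'\xi'^S))_S$. A nonzero $\mathbb F_2$-linear form equals 1 on either vector with probability at least $(1-h/Q)/2$. So if (d) holds and (e) fails, then $\Pr[\beta''=\beta\beta']\le4/5$.

The indicator of $\beta''=\beta\beta'$ is a combination of the eight characters of $(\beta,\beta',\beta'')$, with coefficients bounded by $1/2$. Each character is $\chi_W$ of at most $h+2$ points. Sample one uniformly, and give it eight times its coefficient as weight.

Run the five tests independently, concatenate their lists and multiply their weights. This gives item 2 with $O(h)$ points and $|\kappa|\le4$.

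*Making the points uniform.* Pad the list with zero points to a fixed length that is a power of two. Let $m\in(d,2d]$ be a power of two, and fix distinct $t_1,\dots,t_m\in F^*$. Lagrange interpolation gives nonzero $c_l$ such that
$$W(z)=\sum_{l=1}^mc_lW(z+t_ly)\qquad\text{for all }W,z,y.$$
Replace each point $z$ by the $m$ points $c_l*(z+t_ly)$, with $y$ uniform in $Z$. Each new point is uniform.

Finally, apply $c*$ to the whole list for a uniform $c\in C^*$, and multiply $\kappa$ by $(|C|-1)\mathbf1[c=1]$. Neither operation changes $\mathrm{acc}$. □

### 3.2 From Linear Forms to Alternating Forms

We show that, for suitably invariant functions, correlation with a linear form in the last vector comes from correlation with a global alternating form.

**Lemma 2.** *Let $X,Y$ be finite $F$-vector spaces, let $A\subseteq X$ have noticeable density $\alpha$, and let $\varphi:A\to Y$. For independent uniform $a_1,\dots,a_6\in X$ and $\lambda_1,\dots,\lambda_6\in F^*$, suppose that*
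$$\beta(A):=|X|\Pr\Big[\text{all }a_l\in A,\ \sum\lambda_la_l=0,\ \sum\lambda_l\varphi(a_l)\ne0\Big]$$
*is negligible. Then $\varphi$ agrees with a linear map on at least half of $A$.*

*Proof.* For linear forms $\xi$ on $Y$ and $\ell$ on $X$, put $p(\xi,\ell)=\Pr_{a\in A}[\xi\varphi(a)=\ell(a)]$ and
$$e(\xi,\ell)=\mathbb E_{a\in A,\,\lambda\in F^*}\chi\big(\lambda(\xi\varphi(a)+\ell(a))\big)=\frac{Q\,p(\xi,\ell)-1}{Q-1}.$$
With the $a_l$ now uniform in $A$, orthogonality gives
$$\sum_\ell e(\xi,\ell)^m=|X|\ \mathbb E\Big[\mathbf1\Big[\sum_{l\le m}\lambda_la_l=0\Big]\,\chi\Big(\xi\sum_{l\le m}\lambda_l\varphi(a_l)\Big)\Big].\tag1$$
In particular $\sum_\ell e(0,\ell)^2\le1/\alpha$. We have $e(0,0)=1$. For $\ell\ne0$, $e(0,\ell)$ is negligible because $p(0,\ell)\le1/(\alpha Q)$. Hence, by (1), every $\xi$ satisfies
$$\sum_\ell e(\xi,\ell)^4\le\sum_\ell e(0,\ell)^4\le1+o(1),$$
$$\sum_\ell e(\xi,\ell)^6\ge\sum_\ell e(0,\ell)^6-2\beta(A)/\alpha^6\ge1-o(1).$$
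So $\max_\ell e(\xi,\ell)^2\ge1-o(1)$. Since $e\ge-1/(Q-1)$, some $\ell_\xi$ has $p(\xi,\ell_\xi)\ge0.9$.

For $c\in F$, the form $\ell_{\xi+c\xi'}-\ell_\xi-c\,\ell_{\xi'}$ vanishes on a set of density at least $0.7\alpha>1/Q$, so it is zero. Thus $\ell_\xi=\xi\circ L$ for a linear map $L$. Averaging over $\xi$ gives $0.9\le\Pr_A[\varphi=L]+1/Q$. □

**Lemma 3.** *Let $1\le j<d$ and $N\le h^{O(1)}$. Let $f:(V^N)^{j+1}\to[-1,1]$, written $f(a,b,r)$ with $a,b\in V^N$, be invariant under $SL_2(F)$ acting on each pair $(a_i,b_i)$ separately.*

1. *The variance of $\mathbb E[f\mid a]$ is negligible.*
2. *Let $A\subseteq V^N$ have noticeable density. Let $\varphi:A\to\mathcal A_j^N$ satisfy $|\langle f(a,\cdot),\chi_{\varphi(a)}\rangle|\ge\delta$ on $A$, with $\delta$ noticeable. Then some $\Psi\in\mathcal A_{j+1}^N$ satisfies $\varphi(a)=\Psi[a]$ on a subset of $A$ of noticeable density.*

*Proof.* Let $|u|\le1$. Averaging $u$ over $SL_2(F)^N$ and applying Cauchy–Schwarz gives
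$$\langle f,u\rangle^2\le\mathbb E[u(a,b,r)\,u(a',b',r)],\tag2$$
where $(a',b')$ is a random transform of $(a,b)$.

Take a uniform matrix $\left(\begin{smallmatrix}m_1&m_2\\m_3&m_4\end{smallmatrix}\right)\in SL_2(F)$ conditioned on $m_2\ne0$. Then $a_i,a_i'$ are independent and uniform, and
$$b_i=\lambda_ia_i'+s_ia_i,\qquad b_i'=\lambda_ia_i+s_i'a_i',$$
where $(\lambda_i,s_i,s_i')=(1,m_1,m_4)/m_2$ is uniform in $F^*\times F^2$. At an additive cost $O(N/Q)$ in (2), we may therefore take $a,a'$ independent and all these scalars independent and uniform in $F$.

For item 1, take $u=(\mathbb E[f\mid a]-\mathbb Ef)/2$. Then $\langle f,u\rangle$ is half the variance, and the right side of (2) is $O(N/Q)$.

For item 2, take $u=\pm\chi_{\varphi(a)}(b,r)$ for $a\in A$, with the sign of the correlation, and $u=0$ elsewhere. Then $\langle f,u\rangle$ is noticeable. Write $a\sim a'$ if both lie in $A$ and
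$$\varphi(a)[a]=0,\qquad\varphi(a')[a']=0,\qquad\varphi(a)[a']=\varphi(a')[a].$$
For $a,a'\in A$, averaging the product in (2) over the scalars gives, up to sign, the indicator that these equalities hold at $r$. If $a\not\sim a'$, this has probability at most $d/Q$. Hence $\Pr[a\sim a']$ is noticeable.

Let $A_{a'}=\{a:a\sim a'\}$. Suppose $a_1,\dots,a_6\in A$ satisfy $\sum\lambda_la_l=0$ and $y:=\sum\lambda_l\varphi(a_l)\ne0$. If they all lie in $A_{a'}$, then
$$y[a']=\varphi(a')\Big[\sum\lambda_la_l\Big]=0.$$
This confines $a'$ to a proper subspace. Thus $\mathbb E_{a'}\beta(A_{a'})\le1/Q$. By Markov's inequality, some $A_{a'}$ has noticeable density and negligible $\beta$. Lemma 2 gives a linear map $L$ that equals $\varphi$ on half of it.

The quadratic map $a\mapsto L(a)[a]$ vanishes on a set of noticeable density, hence everywhere. Write $L(a)_i=L_i(a_i)+L_i'(a_{-i})$, where $a_{-i}$ omits coordinate $i$. Taking $a_{-i}=0$ gives $L_i(a_i)(a_i,\cdot)=0$. Then $L_i'(a_{-i})(a_i,\cdot)=0$ for all $a_i$, so $L_i'=0$. The forms $\Psi_i(x,\cdot)=L_i(x)$ are therefore alternating, and $L(a)=\Psi[a]$. □

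Write a list of $N$ points as $(\omega,v)$, where $\omega\in(V^N)^{d-1}$ holds their first $d-1$ vectors and $v\in V^N$ holds their last ones. For $W\in\mathcal A_d$, put $W[\omega]=(W(\omega_i,\cdot))_i\in\mathcal A_1^N$.

**Lemma 4.** *Fix $\tau\in(0,1)$ and an integer $K>1024/\tau^6$. Let $1\le R\le h^{O(1)}$ and $N=KR$. Let $f:Z^R\times Z^N\to[-1,1]$, written $f(r,\omega,v)$, be invariant under permutations of its $R+N$ points and under $SL_d(F)$ acting on the $d$ vectors of any one point. Put*
$$\mathcal L=\{W\in\mathcal A_d:|\langle f,\chi_W\rangle|\ge\tau/4\}.$$

1. *For every $W$, the variance of $\mathbb E[f\chi_W\mid r,\omega]$ is at most $2/K$.*
2. *With probability at least $1-\tau$ over $(r,\omega)$, every $\varphi\in\mathcal A_1^N$ with $|\langle f(r,\omega,\cdot),\chi_\varphi\rangle|\ge\tau$ equals $W[\omega]$ for some $W\in\mathcal L$.*

*Proof.* The function $f\chi_W$ has the same invariances as $f$. Property 2 gives
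$$\mathrm{Var}(\mathbb E[f\chi_W\mid r])\le1/K.\tag3$$
Now reveal the $d-1$ components of $\omega$ one at a time. By Lemma 3(1), each adds negligible variance. This proves item 1. We prove item 2 in three steps.

*Lifting.* Fix $r$ and put $\tau_j=\tau-(j-1)\tau/(2d)$. For $1\le j<d$, fix the first $d-j-1$ components of $\omega$, and let $f'$ be the resulting function on $(V^N)^{j+1}$.

Call $a\in V^N$ *exceptional* if some $\varphi(a)\in\mathcal A_j^N$ has $|\langle f'(a,\cdot),\chi_{\varphi(a)}\rangle|\ge\tau_j$ but is not of the form $\Psi[a]$ with $|\langle f',\chi_\Psi\rangle|\ge\tau_{j+1}$.

Suppose the exceptional $a$ had density at least $\tau/(2d)$. Lemma 3(2) would give $\Psi$ with $\Psi[a]=\varphi(a)$ on a set of them of noticeable density. On that set, $|\mathbb E[f'\chi_\Psi\mid a]|\ge\tau_j$. Lemma 3(1) applied to $f'\chi_\Psi$, with Chebyshev's inequality, then gives $|\langle f',\chi_\Psi\rangle|\ge\tau_{j+1}$. This is a contradiction.

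Take a union bound over $j$. Outside probability $\tau/2$, every $\varphi$ in item 2 equals $(W_i(\omega_i,\cdot))_i$ for a tuple $(W_1,\dots,W_N)$ whose absolute correlation with $f(r,\cdot)$ is at least $\tau/2$.

*The forms $W_i$ coincide.* A nonconstant tuple has at least $N>8/\tau^2$ distinct permutations, all with the same correlation. Property 1 excludes this.

*The common form lies in $\mathcal L$.* Call $r$ *bad* if some $W_r\notin\mathcal L$ has $|\langle f(r,\cdot),\chi_{W_r}\rangle|\ge\tau/2$. Suppose $\Pr[r\text{ bad}]\ge\tau/2$. Put $u(r,z)=\pm\chi_{W_r}(z)$ for bad $r$, with the sign of the correlation, and $u=0$ otherwise. Then $\langle f,u\rangle\ge\tau^2/4$.

Let $m=\lceil32/\tau^4\rceil\le K$. Form $u_1,\dots,u_m$ by letting $m$ disjoint sets of $R$ positions play the role of $r$. By symmetry, their average has correlation at least $\tau^2/4$ with $f$, so its squared norm is at least $\tau^4/16$. Therefore $\langle u_1,u_2\rangle\ge\tau^4/32$.

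Averaging over a position outside the first two sets gives
$$\langle u_1,u_2\rangle\le\Pr[r,r'\text{ bad and }W_r=W_{r'}]+d/Q,$$
with $r,r'$ independent. So one fixed $W\notin\mathcal L$ equals $W_r$ with probability at least $\tau^4/64$. But (3) and Chebyshev's inequality bound this probability by $16/(\tau^2K)<\tau^4/64$. Hence $\Pr[r\text{ bad}]<\tau/2$, and item 2 follows. □

### 3.3 A Layered Construction

Lemma 4 concerns independent uniform points, whereas the points of Lemma 1 are correlated. We connect the two by repeatedly halving lists and hiding the halves among many more lists of the same law.

Let $\nu_0$ be the law of $g$ in Lemma 1. Let $\nu_{j+1}$ be the law of the left or right half, chosen uniformly, of a list drawn from $\nu_j$. Thus $\nu_J$ is uniform on $Z$. For constants $n_0,K$ to be fixed, put
$$n_j=(2K)^jn_0,\qquad N=n_J,\qquad R=2n_{J-1},\qquad B=(4|C|)^{kn_0}.$$
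Since $2^J=O(h^2)$, we have $N=KR=h^{O(1)}$.

**Table 1.** Sampling questions for $k$ players, indexed by $\mathbb Z_k$.

| Step | Operation |
|---|---|
| 1 | For $0\le j<J$, each player draws $n_j$ independent lists from $\nu_j$. These form *generation $j$*. |
| 2 | The lists of generation 0 are drawn with their weights. Let $g_0$ be their concatenation and $\kappa_0$ the product of their weights. |
| 3 | Player $i$ sends the two halves of each list it drew to players $i+1$ and $i+2$, in random order. If $j\ge1$, it also keeps the list. |
| 4 | Draw a uniform $\omega$, and uniform $v_1,\dots,v_k\in V^N$ subject to $\sum v_i=0$. Give player $i$ the $N$ points $(\omega,v_i)$. |

For $1\le j<J$, *level $j$* of a question consists of the $n_j$ kept lists of generation $j$ and the $2n_{j-1}$ halves received from generation $j-1$. Let $y_i$ collect these levels for player $i$. Level $J$ consists of the $R$ received points $r_i$ and the points $(\omega,v_i)$.

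Because $k\ge3$, a player holds at most one piece of each draw. So every question $z_i=(y_i,r_i,\omega,v_i)$ has the product law
$$\mu=\bigotimes_{j=1}^J\nu_j^{\otimes(n_j+2n_{j-1})}.$$
This defines $\Omega$. The group $C^*$ acts by $c*$ on all points, and preserves $\mu$.

Let $\bar f$ be the average of $f$ over permutations within each level and over $SL_d(F)$ on each point of level $J$. Define
$$T(f_1,\dots,f_k)=\mathbb E\Big[\kappa_0\prod_i\bar f_i(z_i)\Big].$$
This tensor has weight at most $B$, and enumeration computes it in time $2^{h^{O(1)}}$.

The symmetries preserve $\mu$ and every $\chi_W$. We may thus assume $f_i=\bar f_i$, with $|f_i|\le1$. Fix $\tau\in(0,1)$ with $K>1024/\tau^6$, and let $\mathcal L_i(y)$ be the set that Lemma 4 associates with $f_i(y,\cdot)$. Define $a_i=a_i(y_i)\in\mathbb R^{\mathcal A_d}$ by
$$a_{i,W}=\mathbb E[f_i\chi_W\mid y_i]\cdot\mathbf1[W\in\mathcal L_i(y_i)].$$
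Property 1 gives $\|a_i\|_2^2\le2$ and $|\mathcal L_i(y_i)|\le32/\tau^2$. Define also the random multilinear form
$$\Lambda(b_1,\dots,b_k)=\kappa_0\sum_W\chi_W(g_0)\prod_ib_{i,W}.$$
It satisfies $|\Lambda(b_1,\dots,b_k)|\le B\prod_i\|b_i\|_2$.

**Lemma 5.** $\;|T(f_1,\dots,f_k)-\mathbb E\Lambda(a_1,\dots,a_k)|\le O_k\big(B\tau+B\tau^{-2}K^{-1/2}\big)+o(1)$.

*Proof.* Put $\hat f_i(\varphi)=\langle f_i(y_i,r_i,\omega,\cdot),\chi_\varphi\rangle$ for $\varphi\in\mathcal A_1^N$. These are ordinary Fourier coefficients on $V^N$, so
$$\mathbb E_{v_1,\dots,v_k}\prod_if_i(z_i)=\sum_\varphi\prod_i\hat f_i(\varphi).\tag4$$
Outside probability $k\tau+o(1)$, two things hold. First, the conclusion of Lemma 4(2) holds for every player. Second, $W\mapsto W[\omega]$ is injective on $\bigcup_i\mathcal L_i(y_i)$, since this set has constant size and is independent of $\omega$. The exceptional event contributes $O_k(B\tau)+o(1)$.

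Outside that event, consider any $\varphi$ that is not $W[\omega]$ for some $W\in\bigcap_i\mathcal L_i(y_i)$. It satisfies $|\hat f_i(\varphi)|<\tau$ for some $i$. By Cauchy–Schwarz and Parseval on two other factors, all such $\varphi$ together contribute at most $k\tau$ to (4).

For the remaining terms, put $m_{i,W}=\mathbb E[f_i\chi_W\mid y_i,r_i,\omega]$. Then
$$\hat f_i(W[\omega])=\chi_W(y_i,r_i)\,m_{i,W}.$$
Each kept list cancels against its two halves, so $\prod_i\chi_W(y_i,r_i)=\chi_W(g_0)$.

It remains to replace $m_{i,W}$ by $a_{i,W}$. This changes (4) by at most
$$\sum_i\sum_{W\in\mathcal L_i(y_i)}|m_{i,W}-a_{i,W}|.$$
Apply Lemma 4(1) to the $i$th sum, conditioning on $y_i$ alone. The total expectation is at most $32k\tau^{-2}\sqrt{2/K}$. □

The next error bound does not depend on the number $J$ of levels. This allows $K$ to be constant, which keeps the size quasi-polynomial.

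**Lemma 6.** $\;|\mathbb E\Lambda(a_1,\dots,a_k)-\mathbb E\Lambda(\mathbb Ea_1,\dots,\mathbb Ea_k)|\le O_k(BK^{-1/2})$.

*Proof.* Let $a_i^j$ be the expectation of $a_i$ given levels $1,\dots,j$ of $y_i$. Thus $a_i^0=\mathbb Ea_i$ and $a_i^{J-1}=a_i$. Put
$$\delta_{i,j}^2=\mathbb E\|a_i^j-a_i^{j-1}\|_2^2,\qquad S_j=\mathbb E\Lambda(a_1^j,\dots,a_k^j).$$
Martingale orthogonality gives $\sum_j\delta_{i,j}^2\le2$. Every conditional expectation of $a_i$ has norm at most $\sqrt2$.

Let $\mathcal F_j$ be generated by generations $0,\dots,j$, including their weights and the orders of their halves. Then $\Lambda$ is $\mathcal F_0$-measurable and $a_i^j$ is $\mathcal F_j$-measurable.

Fix $1\le j<J$ and set $\Delta_i=\mathbb E[a_i^j-a_i^{j-1}\mid\mathcal F_{j-1}]$. This expectation averages over the kept lists of level $j$. The received lists form a fraction at most $1/K$ of that level, so Property 2 gives
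$$\mathbb E\|\Delta_i\|_2^2\le\delta_{i,j}^2/K.$$
Given $\mathcal F_{j-1}$, the vectors $a_i^j$ are independent. Hence
$$S_j=\mathbb E\Lambda(a_1^{j-1}+\Delta_1,\dots,a_k^{j-1}+\Delta_k).$$
By telescoping, $S_j-S_{j-1}$ is a sum of $k$ expectations. In the $i$th one, argument $i$ is $\Delta_i$, and every other argument $b_l$ is $a_l^{j-1}$ or $a_l^{j-1}+\Delta_l$. In particular, $|S_1-S_0|=O_k(BK^{-1/2})$.

Now let $j\ge2$. Level $j$ of $y_i$ comes from generation $j$ of player $i$ and from generation $j-1$ of two other players. It is therefore independent of $\mathcal F_{j-2}$ and the lower levels of $y_i$ taken together. Thus $\mathbb E[\Delta_i\mid\mathcal F_{j-2}]=0$.

So the $i$th expectation vanishes if every $b_l$ with $l\ne i$ is replaced by $a_l^{j-2}$. The difference $b_l-a_l^{j-2}$ has $L^2$ norm at most $\delta_{l,j-1}+\delta_{l,j}$. Making the replacements one at a time and applying Cauchy–Schwarz gives
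$$|S_j-S_{j-1}|\le O_k(BK^{-1/2})\sum_{i\ne l}\delta_{i,j}(\delta_{l,j-1}+\delta_{l,j}).$$
For each pair $(i,l)$, the sum over $j$ is at most 4, again by Cauchy–Schwarz. □

*Proof of Theorem 1.* The $kn_0$ lists of generation 0 are independent, so
$$\mathbb E\Lambda(\mathbb Ea_1,\dots,\mathbb Ea_k)=\sum_W\mathrm{acc}(W)^{kn_0}\prod_i\mathbb Ea_{i,W}.$$
Each vector $\mathbb Ea_i$ has squared norm at most 2 and entries bounded by 1. Hence the forms that encode no satisfying assignment contribute at most $2(4/5)^{kn_0}$ in absolute value. If the formula is unsatisfiable, there is no other term.

If it has a unique satisfying assignment, there is exactly one other term, indexed by a form $W^*$ with $\mathrm{acc}(W^*)=1$. By definition of $\mathcal L_i$,
$$|\mathbb Ea_{i,W^*}-\langle f_i,\chi_{W^*}\rangle|\le\tau/4.$$
Put $\sigma(z)=\mathrm{Tr}_{F/C}(W^*(z))$. Then $\sigma(cz)=c\,\sigma(z)$ and $\psi\circ\sigma=\chi_{W^*}$.

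By Lemmas 5 and 6, the total error in either case is at most
$$2(4/5)^{kn_0}+O_k\big(B\tau+B\tau^{-2}K^{-1/2}\big)+o(1).$$
Choose $n_0$ large, which fixes $B$. Then choose $\tau$ small and $K$ large. For sufficiently large $h$, the error is at most $\varepsilon$. □

### 3.4 Resulting Inapproximability Bounds

*Proof of Corollary 1.* Take $H(t)=t_0^k$. As $p_0-1/q$ ranges over $[-1/q,(q-1)/q]$ and $k$ is odd,
$$H^+=(q-1)^k/q^k,\qquad H^-=1/q^k.$$
Theorem 2 and Proposition 1 give the claim for $k$Bal-$q$.

Now let $q$ be prime. A balanced constraint $P$ has Fourier support in $\{0\}\cup(\mathbb Z_q^*)^k$. Grouping characters by lines gives
$$P-\mathbb EP=\sum_\alpha\big(\mathbb E[P\mid\alpha\cdot x]-\mathbb EP\big),$$
with one $\alpha\in(\mathbb Z_q^*)^k$ per line. After adding a constant, each summand is a positively weighted sum of equations $\alpha\cdot x\equiv\alpha_0$. Constants do not affect differential ratios, so the claim holds for E$k$Lin-$q$. □

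*Proof of Corollary 2.* The upper bound follows from Corollary 1. By Proposition 1 and the bound of [5] for 2CSP-$p$, 3CSP-$p$ is approximable within
$$c_p=\frac{2-\pi/2}{(p-1)^2\,((p-1)^3+1)}.$$
Here $c_3>1/84$, which settles the lower bound for $q=3$. For $q>3$, apply the reduction of [5] with $p=k=3$. Finally, any expansion $\gamma$ from 3CSP-$q$ to 3CSP-$p$ must satisfy $\gamma c_p\le1/((q-1)^3+1)$. □

## 4 Concluding Remarks

Culus and Toulouse also single out $k$CSP($\mathcal E_q$), whose constraints are unchanged when the same constant is added to all their arguments. Theorem 2 gives an exact threshold for its balanced ternary instances. Put
$$\theta_q=-q^2\min_p\sum_b(p_b-1/q)^3,$$
where $p$ ranges over distributions on $\mathbb Z_q$. Average the identity
$$(y-1)^3+\tfrac14-\tfrac34(y-1)=y(y-\tfrac32)^2$$
over the values $y=qp_b$. This shows $\theta_q\le1/4$, with equality when $3\mid q$. The uniform distribution on $\lceil2q/3\rceil$ symbols shows that $\theta_q\to1/4$.

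**Corollary 3.** *Assume (A), and let $q\ge3$. The best differential factor for balanced instances of 3CSP($\mathcal E_q$) is exactly*
$$\frac{\theta_q}{(q-1)(q-2)+\theta_q}.$$
*This is at most $1/(2q-3)^2$, with equality when $3\mid q$.*

*Proof.* Take $H(t)=\sum_bt_b^3$. Then $H^-=\theta_q/q^2$, and a point mass gives $H^+\ge(q-1)(q-2)/q^2$. Theorem 2 yields the hardness.

For the algorithm, subtract from each constraint its mean. Given a distribution $p$, put $t=p-u$. Draw a uniform permutation $\pi$ of $\mathbb Z_q$, and then draw offsets $e_j$ independently from $p\circ\pi$. Each balanced mean-zero constraint $P$ satisfies
$$\mathbb EP(x+e)=\sum_{b\in\mathbb Z_q^3}P(x+b)\,\Theta(b),\qquad\Theta(b)=\mathbb E_\pi\prod_{i=1}^3t_{\pi(b_i)}.$$
The function $\Theta$ takes a value $\Theta_m$ that depends only on the number $m$ of distinct entries of $b$. Its marginals vanish, so
$$\Theta_1+(q-1)\Theta_2=0,\qquad 2\Theta_2+(q-2)\Theta_3=0.$$
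Thus $\Theta$ is a fixed function times $\Theta_1=H(t)/q$. When $p$ is a point mass, shift invariance gives $\mathbb EP(x+e)=P(x)$. For a minimizing $p$ we therefore get
$$\mathbb E\,v(I,x+e)=-\frac{\theta_q}{(q-1)(q-2)}\,v(I,x).$$
Taking $x$ optimal bounds $\mathrm{wor}(I)$ from above and shows that the value 0 has the stated ratio. Since 0 is the average value, conditional expectations find a solution at least as good. □

For even $k\ge4$, the choice $H=t_0^k$ shows under (A) that $k$Bal-$q$ has no constant differential factor. For unrestricted 4CSP-2, such a conclusion can already be drawn from the hardness of the $\infty\to4$ matrix norm [3].

We have not determined the exact threshold of unrestricted 3CSP-$q$: Corollary 2 locates it within a factor 84. Nor do we know whether (A) can be weakened to NP ≠ RP. A polynomial time version of Theorem 1 would suffice.

## References

1. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM 45 (1998)
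2. Beaver, D., Feigenbaum, J.: Hiding instances in multioracle queries. STACS (1990)
3. Bhaskara, A., Vijayaraghavan, A.: Approximating matrix $p$-norms. SODA (2011)
4. Chan, S.O.: Approximation resistance from pairwise-independent subgroups. J. ACM 63 (2016)
5. Culus, J.-F., Toulouse, S.: 2 CSPs all are approximable within a constant differential factor. ISCO (2018)
6. Culus, J.-F., Toulouse, S.: Optimizing alphabet reduction pairs of arrays. arXiv:2406.10930
7. Culus, J.-F., Toulouse, S.: Deriving differential approximation results for $k$ CSPs from combinatorial designs. Preprint
8. Feige, U.: Relations between average case complexity and approximation complexity. STOC (2002)
9. Feige, U., Kilian, J.: Two-prover protocols: low error at affordable rates. SIAM J. Comput. 30 (2000)
10. Fox, J., Sudakov, B.: Dependent random choice. Random Struct. Algorithms 38 (2011)
11. Golowich, L.: From Grassmannian to simplicial high-dimensional expanders. arXiv:2305.02512
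12. Håstad, J.: Some optimal inapproximability results. J. ACM 48 (2001)
13. Khot, S.: Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. SIAM J. Comput. 36 (2006)
14. Manurangsi, P., Nakkiran, P., Trevisan, L.: Near-optimal UGC-hardness of approximating Max $k$-CSP$_R$. arXiv:1511.06558
15. Minzer, D., Zheng, K.Z.: Near optimal hardness of approximating $k$-CSP. arXiv:2510.23991
16. Raz, R., Safra, S.: A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. STOC (1997)
17. Valiant, L.G., Vazirani, V.V.: NP is as easy as detecting unique solutions. Theor. Comput. Sci. 47 (1986)
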